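# Undecidability of the worst-case delay at a fluid output port with multiple TSN/BLS traffic classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing timing analyses of the Burst Limiting Shaper (BLS) give upper bounds on delay, whose accuracy is judged against hand-made scenarios. We ask whether the exact worst case can be computed when a port has several BLS. In the fluid (bit-by-bit) model, it cannot. For a single work-conserving port with rational parameters, leaky-bucket arrival curves and a large but bounded number of classes, it is undecidable whether a class meets its deadline. Moreover, no algorithm approximates the worst-case delay within any constant factor. In the ports we construct, the arrival rates add up to the link speed, one class has zero rate, and all the others have zero burst. We also show that it is undecidable whether a class of a permanently backlogged fluid port obtains a given long-run rate. The packetized model is not covered.

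**Table 1.** Notations (the link speed is 1)

| Symbol | Meaning |
|---|---|
| $w_k$ | Reserved bandwidth of class $k$, written $BW^k$ in [1] |
| $L_M^k,\ L_R^k,\ \Delta_k$ | Maximum level, resume level, and $L_M^k-L_R^k$ |
| $c_k,\ q_k,\ \sigma_k$ | Credit, backlog and service rate of class $k$ |
| $S_k(u,t)$ | Service received by class $k$ in $[u,t]$ |
| $e_k$ | Length $\Delta_k/(1-w_k)$ of an undisturbed high phase |
| $WCD_k$ | Worst-case delay of class $k$ |

## 1 Introduction

Finzi, Mifdaoui, Frances and Lochin [1] extend the AFDX output port so that any traffic class may have its own BLS, and they bound the resulting delays with Network Calculus. They observe that keeping all queues backlogged is not always the worst case. They therefore measure the tightness of their bounds against "achievable worst cases", constructed for a port with one BLS. They also argue that a BLS combined with static priority should be regarded as a scheduler, comparable to Deficit Round Robin (DRR).

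Two questions follow. What is the true worst case of a port with several BLS? And if this port is a scheduler like DRR, what share of the link does each class obtain under permanent congestion?

Our contribution is to show that, in the fluid model, neither question has an algorithmic answer.

1. **Worst-case delay.** For one fully loaded port with leaky-bucket traffic and sufficiently many classes, the deadline constraint is undecidable, and the worst-case delay cannot be approximated within any constant factor (Theorem 1).
2. **Bandwidth shares.** It is undecidable whether a class of a permanently backlogged port obtains a given rate (Theorem 2).

The proof makes the port simulate a two-counter machine. There are two difficulties. A port offers no routing and no programmable logic, so the program has to be written in the credit parameters. In addition, an arrival curve is only an upper bound, so the sources may withhold traffic and corrupt the computation. We arrange that such behaviour never produces a large delay.

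Section 2 presents the BLS and related work, and Section 3 the framework. Section 4 builds the port and Section 5 analyses it. The longer proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Burst Limiting Shaper

We use the bit-by-bit version of the port of [1]. Each class has a FIFO queue. An unshaped class has a fixed priority. A shaped class $k$ has a high and a low priority, and parameters $0<w_k<1$ and $0\le L_R^k<L_M^k$. All priorities are distinct, and the link is allocated by preemptive static priority according to their current values.

The sending slope is $1-w_k$ and the idle slope is $w_k$. The credit therefore obeys
$$c_k'=\sigma_k-w_k,$$
except that it is clipped to $[0,L_M^k]$. The class turns *low* when its credit reaches $L_M^k$, and turns *high* when the credit has come down to $L_R^k$. Initially all queues are empty, all credits are 0 and all shaped classes are high. Credits move at bounded speed, so priority changes do not accumulate and the arrivals determine the trajectory.

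### 2.2 Existing Timing Analyses and Undecidability Results

**Analyses of the BLS.** Thiele and Ernst [2] use Compositional Performance Analysis, and Finzi et al. [1] derive service curves for any number of shapers. Both aim at upper bounds. We know of no earlier hardness result for the BLS.

**Exact fluid analyses.** Exact worst-case delays can be computed for a Generalized Processor Sharing node [3]. They can also be computed for whole feed-forward networks, under blind multiplexing, where the problem is NP-hard [4], and under FIFO [5]. Theorem 1 rules out an analogous result for even one port with multiple BLS.

**Undecidable scheduling problems.** The closest results are those of Gamarnik [6] and of Gamarnik and Katz [7]. The first shows that stability is undecidable for one server under "generalized priority" policies, a class introduced in that paper which allows idling. The second treats static priorities, but needs a network of servers. In both, the arrival times are prescribed. Schedulability of task automata is also undecidable [8], but there the releases are controlled by a timed automaton that observes task completions. Our result concerns one work-conserving server, an existing scheduler, and sources constrained only by leaky buckets.

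Encoding a counter in the exponent of a real quantity is standard for hybrid automata [9]. Using only divisions, relative to a shrinking scale, is an idea found in [10]. We borrow both.

## 3 Framework

Class $k$ has the *leaky-bucket arrival curve* $b_k+r_kt$ if it sends at most that amount in every interval of length $t$. Its *worst-case delay* $WCD_k$ is the supremum of the delays of its bits, over all arrivals that respect the curves of all classes.

**Lemma 1 (Credit accounting).** *Let $k$ be a shaped class.*

*(a) In $[u,t]$, it receives at most $L_M^k-c_k(u)+w_k(t-u)$ of service while high.*

*(b) Suppose its arrival curve is $w_kt$, and let $V_k=q_k+c_k$. Then $V_k$ grows at rate at most $w_k$, and does not grow while $c_k>0$. If the source sends at rate exactly $w_k$ and $k$ is not served while low, then $V_k$ does not decrease.*

*Proof.* Almost everywhere, $c_k'\ge\sigma_k-w_k$ while $k$ is high, and $c_k'\ge-w_k$ while it is low. Also $c_k'\le\sigma_k$ always, and $c_k'\le\sigma_k-w_k$ while $c_k>0$. Integrating gives all the claims. ∎

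A *round* consists of a high phase starting at credit $L_R^k$ and the low phase that follows it.

**Lemma 2 (Length of a round).** *Suppose that during the high phase class $k$ is served at rate 1, except for a total time $\beta\le L_R^k/w_k$ in which it is blocked. Suppose it is not served during the low phase. Then the high phase lasts $e_k+\beta/(1-w_k)$ and the round lasts $e_k/w_k+\beta/(1-w_k)$.*

*Proof.* The credit is not clipped, so the service $S$ in the high phase satisfies $(1-w_k)S-w_k\beta=\Delta_k$. The high phase lasts $S+\beta$ and the low phase lasts $\Delta_k/w_k$. ∎

A *two-counter machine* has a finite state set $Q$ and counters $v_1,v_2\in\mathbb N$. Let $z_i=1$ if $v_i=0$, and $z_i=0$ otherwise. In state $s$, the triple $(s,z_1,z_2)$ determines the next state and at most one increment or decrement. A zero counter is never decremented, and nothing changes in the halting state.

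There is a fixed such machine for which halting, given the initial counters, is undecidable [11]. We use this machine throughout.

## 4 System Model

### 4.1 Output port model

Fix a rational $0<w\le10^{-5}$ and set
$$\lambda=\frac{w}{1-w},\quad \mu=1+\lambda,\quad E=\frac{599}{300},\quad G=\frac1{300w},\quad N=3\cdot300\cdot599,\quad P=NG+24 .$$
Two further parameters, $\tau\in[2.4,\,2.6]$ and $0<\varepsilon\le0.01$, are fixed in Lemma 5. The classes are listed in Table 2.

**Table 2.** Classes, in decreasing order of high (or fixed) priority

| Class | Parameters |
|---|---|
| Starter $Z$ | Unshaped |
| Clocks $K_1,\dots,K_n$ | $w_{K_j}=\ell_j/P$ and $e_{K_j}=\ell_j$ |
| Watchdog $W$ | $w_W=\varepsilon/(\tau+\varepsilon)$, $L_R^W=0$, $L_M^W=w_W\tau$ |
| Registers $R_0,R_1,R_2$ | Reserved bandwidth $w$, and $e=1,E,E$ respectively |
| Observed class $F$ | $w_F=w$, $L_R^F=0$, $L_M^F=w\varepsilon/(2(n+N))$ |

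Below these priorities comes the low priority of $W$, followed by the other low priorities in any order.

Clocks and registers are called *logic classes*, and $\eta$ denotes the sum of their reserved bandwidths. The *leader* is the class of highest current priority among the logic classes and $W$. It is either a high logic class or $W$. The port *stalls* whenever the leader's queue is empty.

In Sections 4.1–4.3 we assume that $Z$ is silent and that there is no stall. The arrivals of $F$ are arbitrary. The leader then has the whole link, except that $F$ may take service from $W$ when $W$ is low.

**Clocks.** Clock $K_j$ occupies the link for a *pulse* of length $\ell_j$ once in each period $P$. The pulses will be disjoint closed intervals, so clocks never block each other.

**Watchdog.** A high phase of $W$ is called a *firing*. If it is not blocked, it lasts $\varepsilon$. The *deficit* of $W$ is $d=(L_M^W-c_W)/w_W$. It grows at rate 1 while $W$ is not served, and $W$ fires when $d$ reaches $\tau$.

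**Registers.** Time $t\ge0$ is cut into *cycles* of length $P$. For $0\le\nu<N$, *window* $\nu$ of a cycle is $[\nu G,\nu G+40]$, measured from the start of the cycle. Note that $G>333$.

Undisturbed rounds last $300G$ for $R_0$, and $599G$ for $R_1$ and $R_2$. Register $R_0$ will be high in the windows $\nu\equiv0\pmod{300}$. Register $R_i$, $i=1,2$, will be high in the windows $\nu\equiv100i\pmod{599}$.

The *offset* of a register is the time at which it turns high, measured from the start of its window. Registers will have $L_R\ge2$, so Lemma 2 applies to them: blocking for a time $\beta$ increases the offset by $\mu\beta$. Passing to a new cycle subtracts 24 from the offset.

Two registers share a window only when $\nu=60000\,i+179700\,j$ with $i\in\{1,2\}$ and $j\in\{0,1,2\}$. These are the six *meetings* of the cycle, at which $R_0$ meets $R_1$ and $R_2$ alternately. All other rounds are *solo*. After a meeting, each participant has at least 99 solo rounds before its next meeting and before the end of the cycle.

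### 4.2 Solo rounds and meetings

Each offset will be the sum of a *coarse* part, taken from a finite set, and a small *fine* part $\xi$. Clocks can apply an arbitrary table to the coarse part, and contract the fine part for selected entries.

**Lemma 3 (Programming a register).** *Consider a register with $e\in\{1,E\}$. Let $x_1<\dots<x_M$ and $y_1,\dots,y_M$ be rationals with*
$$x_M-x_1\le 2e/3,\qquad \max_l y_l-\min_l y_l\le1/4,\qquad 3\le y_l-x_l\le10,$$
*and let $k_1,\dots,k_M\in\{0,1\}$. One can compute $\bar\xi>0$ and disjoint pulses for 51 solo rounds, with at most $2M$ pulses of total length at most $1/4$ per round, such that the following holds. If nothing else blocks the register, these rounds map*
$$x_l+\xi\ \longmapsto\ y_l+\lambda^{2k_l}\xi\qquad\text{for all } l \text{ and } |\xi|\le\bar\xi .$$

*Suppose moreover that the $x_l$ are affine functions of $\varepsilon$ and satisfy the hypotheses for all small $\varepsilon>0$. Then, for small $\varepsilon$, only the first round depends on $\varepsilon$, and its pulse lengths have positive limits as $\varepsilon\to0$.*

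The proof is in Appendix A.1. The contraction arises when the register turns high inside a pulse: its new offset then depends on the old one with slope $1-\mu=-\lambda$.

At a meeting of $R_0$ and $R_i$, define the *gap*
$$\gamma=(\text{offset of }R_0)-(\text{offset of }R_i)-E,$$
and put $\delta=\mu\varepsilon$.

**Lemma 4 (Meetings).** *Suppose that pulses occur only in solo windows, with total length at most $1/4$ in each, and that $d\le0.01$ at the start of a window. If the window is not a meeting, $W$ does not fire in it. At a meeting, the outcome is as follows.*

| Case | Firings | Added to offset of $R_0$ | Added to offset of $R_i$ |
|---|---|---|---|
| Collision: $-0.13\le\gamma<0$ | 1 | $\delta$ | $\mu(1+\delta)$ |
| Near miss: $0<\gamma\le\varepsilon/100$ | 1 | $\delta$ | 0 |
| Miss: $0.07\le\gamma\le0.13$ | 0 | 0 | 0 |

*In each case there is no further firing before the next window, which again starts with $d\le0.01$.*

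The proof is in Appendix A.2. Through the watchdog, $R_i$ acts on $R_0$ although it has the lower priority.

### 4.3 One step of the machine

**Counters.** The fine offsets $\xi_0,\xi_1,\xi_2$ of the registers encode the counters by
$$\xi_0>0,\qquad \xi_i=2\lambda^{2v_i}\xi_0\quad(i=1,2).$$
Thus $\xi_i>\xi_0$ if $v_i=0$, and $\xi_i<\xi_0$ otherwise. To increment $v_i$ we multiply $\xi_i$ by $\lambda^2$. To decrement it we multiply the other two fine offsets by $\lambda^2$. Fine offsets never increase, so it suffices to start with $2\xi_0$ below $\varepsilon/100$ and below every $\bar\xi$ used.

**Memories.** Each register holds a *memory* in $Q\times\{0,1\}^2$, equal to $(s,0,0)$ at the start of a cycle in state $s$. The two bits will receive $z_1$ and $z_2$. Fix an injection $\kappa$ from memories into the rationals of $[0,1/50]$. At meeting $m$, the coarse offsets are
$$R_0:\ 4m+\kappa(\text{its memory})-\chi/10,\qquad R_i:\ 4m-E+\kappa(\text{its memory})+\chi/10. \tag{1}$$
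Here $\chi=0$ unless the register is the sender in Table 3. A sender uses $\chi=1$ to cause a collision and $\chi=-1$ to cause a miss.

**Table 3.** The six meetings

| $m$ | Partner of $R_0$ | Purpose | Collision exactly when |
|---|---|---|---|
| 1 | $R_1$ | $R_1$ learns $z_1$ | $z_1=1$ |
| 2 | $R_2$ | $R_2$ learns $z_2$ | $z_2=1$ |
| 3 | $R_1$ | $R_1$ sends $z_1$ | $z_1=1$ |
| 4 | $R_2$ | $R_2$ sends $z_2$ | $z_2=1$ |
| 5 | $R_1$ | $R_0$ sends $z_2$ | $z_2=0$ |
| 6 | $R_2$ | $R_0$ sends $z_1$ | $z_1=0$ |

There is one exception to the table: in the halting state, a sender always causes a collision.

At meetings 1 and 2 both memories are $(s,0,0)$, so $\gamma=\xi_0-\xi_i$. This gives a collision if $v_i=0$ and a near miss otherwise. At meetings 3–6 we have $0.07\le|\gamma|\le0.13$, with the sign chosen by the sender. In every case, the register that has to learn a bit is delayed exactly when there is a collision.

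After a meeting and for small $\varepsilon$, a participant's coarse offset determines both its memory and whether it was delayed. We use Lemma 3 to move it to the offset (1) for its next meeting, with the memory updated.

After its last meeting of a non-halting cycle, each register knows $(s,z_1,z_2)$. The move then sets the memory to $(s',0,0)$, where $s'$ is the next state, and performs the contraction required by the counter operation. In the halting state it resets the memory to $(s,0,0)$ and does not contract. For this move, the first two meetings of the next cycle are numbered 7 and 8, which compensates for the subtraction of 24.

The hypotheses of Lemma 3 hold:

- The targets span at most $0.22$.
- The initial offsets span at most $0.24$ for $R_0$ and $1.24$ for $R_i$.
- The displacements lie within $4\pm0.24$ for $R_0$ and within $8\pm1.24$ for $R_i$.

All offsets stay in $[1,31]$, so the activity stays inside the windows.

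We create one clock for each pulse in these twelve applications of Lemma 3, numbered in time order. Since $M\le8|Q|$, the number of classes is bounded by a constant. The pulses of a cycle have total length at most $12\cdot51/4=153$, and $P>1797/w$. Hence $\eta\le4w$.

Finally, exactly one of meetings 3 and 6 is a collision in a non-halting cycle, and likewise for meetings 4 and 5. So **$W$ fires four times in a non-halting cycle and six times in a halting cycle.**

### 4.4 Start-up and traffic model

The initial phases are set through the maximum credit levels, which are still free.

**Lemma 5 (Reference run).** *From $w$ and the initial counters one can compute $\tau$, $\varepsilon$, the levels of the logic classes, a number $B$ and a time $t_0<0$, all rational, with the following properties.*

*(i) We have $w_W\le w_k/2$ for every logic class $k$, and*
$$L_M^{K_1}=w_{K_1}B,\qquad B\ge10\Big(P+\sum_{k\text{ shaped},\,k\ne K_1}L_M^k/w_k\Big),\qquad P-t_0\le B .$$

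*(ii) Suppose that all credits are 0 at $t_0$ and that $Z$ is not served afterwards. Then, until the first stall and whatever $F$ sends, the successive cycles perform the successive steps of the machine as in Section 4.3. The additional firings during start-up last less than $P/2$ in total. From time $P$ until the first stall, the credits of the logic classes are positive.*

The proof is in Appendix A.3. We call a trajectory as in (ii) a *reference run*.

Let $\Lambda$ be the sum of all maximum levels. Property (i) gives
$$\eta+w_W\le5w,\qquad \Lambda\le B/5,\qquad P\le B/10,\qquad L_M^F\le wB/10. \tag{2}$$

The starter $Z$ has burst $B$ and rate 0. All other classes have burst 0 and the rates
$$r_k=w_k\ \text{ for logic classes},\qquad r_F=w\Big(1-\eta-\frac{5\varepsilon}{P}\Big),\qquad r_W=1-\eta-r_F .$$
The rates add up to 1. The rate $r_F$ is sustainable with four firings per cycle but not with six, as we now show.

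## 5 Worst-case Timing Analysis

### 5.1 Service offered to the observed class

Let $h(t)$ be the total service rate of $Z$, of the high logic classes, and of $W$ when it is high. By Lemma 1(a) and (2),
$$\int_u^t h\le1.2B+5w(t-u). \tag{3}$$

**Lemma 6 (Service of $F$).**

*(a) If $F$ is backlogged on $(u,t)$, then*
$$S_F(u,t)\ \ge\ w(t-u)-\int_u^t(h-1+w)^+-L_M^F\ \ge\ w(1-5w)(t-u)-1.3\,wB .$$

*(b) If the machine never halts, and such an interval lies in a reference run before the first stall, then*
$$S_F(u,t)\ge(r_F+w\varepsilon/P)(t-u)-0.4\,wB .$$

*(c) If the machine halts, then in a reference run without stalls*
$$\limsup_{t\to\infty}S_F(0,t)/t\le r_F-w\varepsilon/(2P).$$

*Proof.* (a) When $c_F>0$, we have $c_F'\le\sigma_F-w$. When $c_F=0$, the class is high, so $\sigma_F=1-h$ and $c_F'\le\sigma_F-w+(h-1+w)^+$. Integrating gives the first inequality. The second follows from $(h-1+w)^+\le wh$, (2) and (3).

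(b) Lemmas 1(a) and 5 give $\int_u^th\le(\eta+4\varepsilon/P)(t-u)+\Lambda+P$. Use this in place of (3).

(c) After time $P$ the credit of a logic class $k$ is never clipped, so its average service rate is $w_k$. The fraction of time in which neither a logic class nor $W$ is high therefore tends to $1-\eta-6\varepsilon/P$. This time is split into at most $n+N$ intervals per cycle. Class $F$ is served only in these intervals, and only while high. By Lemma 1(a), it receives at most $w\ell+L_M^F$ in an interval of length $\ell$. Since $(n+N)L_M^F=w\varepsilon/2$, the claim follows. ∎

### 5.2 Arbitrary arrivals

The next three lemmas hold for all admissible arrivals and are proved in Appendix B. The first shows that there is only one way to start the computation.

**Lemma 7 (Forced start).** *Suppose $K_1$ ever turns low. Then, up to a shift of time, $Z$ occupies the link on $[t_0-B,t_0]$ and is served at no other time. Until $t_0$, every class $k\ne Z$ has backlog at most $r_kB$. At $t_0$ all credits are 0.*

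Once the computation has started, only a stall can disturb it. A logic class that stalls never completes a round again, and this alone gives $F$ enough service.

**Lemma 8 (A stall is permanent).** *In the situation of Lemma 7, suppose that the port stalls at $t'\ge t_0$ and that the leader is a logic class $k$. Then $k$ is high at all times after $t'$.*

**Lemma 9 (A permanently high class protects $F$).** *If a logic class $k$ has an empty queue at $t'$ and is high from $t'$ on, then $q_F(t)\le q_F(t')+2wB$ for all $t\ge t'$.*

### 5.3 Undecidability results

**Theorem 1 (Worst-case delay).** *There is an integer $n_0$ such that the following holds for every rational $\Gamma\ge1$. Given a fluid BLS port with at most $n_0$ classes, rational parameters and leaky-bucket arrival curves, a class $F$ and a rational $D$, no algorithm can distinguish*
$$WCD_F\le D\qquad\text{from}\qquad WCD_F>\Gamma D .$$
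*This holds for ports whose arrival rates add up to the link speed, whose reserved bandwidths add up to less than $1/\Gamma$, and in which one class has rate 0 and all others have burst 0.*

*Proof.* Build the port of Section 4 with $w=\min(10^{-5},1/(27\Gamma))$, and let $D=13B$. The reserved bandwidths add up to at most $6w$. It suffices to show that $WCD_F\ge B/(2w)$ if the machine halts, and $WCD_F\le13B$ otherwise.

We first note that, in a reference run started as in Lemma 7,
$$q_k\le2w_kB\quad\text{for every logic class $k$, until the first stall.} \tag{4}$$
Indeed, $V_k(t_0)\le w_kB$. By Lemmas 1(b) and 5, $V_k$ gains at most $w_kB$ up to time $P$ and does not grow afterwards.

*The machine halts.* Let $Z$ send its burst at $t_0-B$, and let all other sources send at their full rates from that time on. A reference run starts at $t_0$, and from then on the total backlog equals $B$.

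As long as $W$ is backlogged, no logic class is served while low. Lemmas 1(b) and 5(i) then give $V_k\ge w_kB\ge L_M^k$. A high logic class is therefore backlogged, and there is no stall.

If $W$ stayed backlogged forever, Lemma 6(c) would make $q_F$ unbounded, which is impossible. So the queue of $W$ empties at some first time. At that time, (4) gives
$$q_F\ge B-2\eta B\ge B/2 .$$
This backlog arrived at rate $r_F\le w$, so its oldest bit has waited at least $B/(2w)$.

*The machine never halts.* We claim that $q_F\le11wB$ at all times, for all admissible arrivals.

If $K_1$ never turns low, Lemma 9 applies from the initial instant and gives $q_F\le2wB$.

Otherwise Lemma 7 starts a reference run, with $q_F\le wB$ up to $t_0$. Let $t^*$ be the infimum of the stall times in $[t_0,\infty)$. By Lemma 6(b), $q_F\le1.4\,wB$ up to $t^*$. This proves the claim if there is no stall. If there is one, choose a stall at a time $t'\le t^*+1$. Then $q_F\le2wB$ up to $t'$, and there are two cases.

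- The leader at $t'$ is a logic class. Lemmas 8 and 9 give $q_F\le4wB$ from then on.
- The leader at $t'$ is $W$. Its queue is empty, so by (4) the total backlog is at most $2wB+\eta(2B+1)\le11wB$. The total backlog cannot grow again, because $Z$ is exhausted and the other rates add up to 1.

This proves the claim. By Lemma 6(a), a backlog of $11wB$ is served within time $12.3B/(1-5w)\le13B$. ∎

**Corollary 1 (No analysis has bounded pessimism).** *Consider any algorithm that returns a valid delay bound for every fluid BLS port with rational data and leaky-bucket traffic. For every $\Gamma$, there is a port on which its bound exceeds $\Gamma$ times the worst-case delay. Likewise, no algorithm always finds an achievable delay within a factor $\Gamma$ of the worst case.*

*Proof.* Otherwise, comparing the output with $\Gamma D$ in the first case, or with $D$ in the second, would contradict Theorem 1. ∎

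**Theorem 2 (Bandwidth shares).** *Given a fluid BLS port with at most $n_0$ classes, rational parameters, zero initial credits and permanently backlogged queues, a class $F$ and a rational $r$, it is undecidable whether $\liminf_{t\to\infty}S_F(0,t)/t\ge r$.*

*Proof.* Remove $Z$ from the port and take $r=r_F$. Up to a shift of time, the trajectory is a reference run without stalls. By Lemma 6(b) and (c), the inequality holds exactly when the machine never halts. ∎

### 5.4 Discussion: where does the difficulty come from?

Three rules of the BLS drive the construction.

- The credit of a high class keeps falling while the class is blocked. This gives the multiplication by $-\lambda$.
- A class served at low priority still consumes credit. This lets $W$ pass information up the priority order.
- The credit saturates at 0. This turns two extra firings per cycle into a lasting loss of service for $F$.

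The reduction also relies on idealizations. Fine offsets become arbitrarily small, which requires the fluid model. Theorem 1 uses full load to keep the queues backlogged for an unbounded time. The number of classes, although bounded, is far larger than in an Ethernet port.

## 6 Conclusion

A single fluid port with multiple BLS can simulate a universal machine. Its saturated bandwidth shares cannot be computed in general. At full load, its worst-case delay cannot be approximated within any constant factor. The gap between computed bounds and achievable scenarios, which [1] finds small for one BLS, therefore cannot be kept bounded over all fluid ports by any method.

The packetized model, loads strictly below 1, and the smallest number of shapers giving undecidability are left open.

## Appendix A: Proofs for the simulation

### A.1 Lemma 3: programming a register

The *spread* of a set of offsets is its diameter. We use two kinds of round. Both apply to offsets $x_1<\dots<x_M$ of spread at most $3e/4$, and to sufficiently small $|\xi|$.

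**Tail round.** Let $0=a_0\le a_1\le\dots\le a_M\le1/4$ and $x_0=x_1-1/10$. Pulse $l$ starts at
$$(x_{l-1}+x_l)/2+e+a_{l-1}$$
and has length $(a_l-a_{l-1})/\mu$. Pulses of length 0 are omitted. The pulses are disjoint and all start after $x_M$.

By Lemma 2, a register with offset $x$ that has been blocked by pulses $1,\dots,l-1$ is due to turn low at $x+e+a_{l-1}$. If $x>(x_{l-1}+x_l)/2$, it is also blocked by pulse $l$. If $x<(x_{l-1}+x_l)/2$, it meets neither this pulse nor a later one. The round therefore maps $x_l+\xi$ to $x_l+a_l+\xi$.

**Head round.** Choose slopes $\rho_l\in\{1,-\lambda\}$ and numbers $x_l'$ with
$$-\lambda<\frac{x_{l+1}'-x_l'}{x_{l+1}-x_l}<1 .$$
For a small $\zeta>0$, place the pulse $[x_l-\zeta,x_l+\zeta]$ whenever $\rho_l=-\lambda$. Add one pulse centred in each interval $[x_l,x_{l+1}]$, so that the union $U$ of all pulses satisfies
$$|U\cap[x_l,x_{l+1}]|=\frac{(x_{l+1}-x_l)-(x'_{l+1}-x'_l)}{\mu}.$$
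The right side lies strictly between 0 and $x_{l+1}-x_l$. The pulses can therefore be taken disjoint when $\zeta$ is small.

All pulses end before the register can turn low. The new offset is thus
$$\phi(x)=x+\mu\,|U\cap[x,\infty)| ,$$
which has slope $-\lambda$ inside $U$ and slope 1 outside. Consequently $\phi(x_l+\xi)=x_l'+\text{const}+\rho_l\xi$.

**The sequence of rounds.** Let $x_l^0$ be the value of $x_l$ at $\varepsilon=0$, or $x_l$ itself if there is no dependence on $\varepsilon$.

1. A tail round sends $x_l$ to $x_l^0+l/(50M)$. Its pulse lengths tend to $1/(50M\mu)$ as $\varepsilon\to0$. The offsets no longer depend on $\varepsilon$, and their spread is at most $3e/4<1.5$.
2. At most seven head rounds with slopes 1 scale all gaps down. Each reduces the spread by at most $1/5$, until it is at most $1/5$.
3. Two head rounds use the slopes $(-\lambda)^{k_l}$. The first halves the gaps. The second has $x_l'=\theta y_l$, which is admissible for a small $\theta\in(0,1)$.
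4. A tail round on the distinct resulting offsets adds $(1-\theta)(y_l-\min y)$.

Each of these at most eleven rounds has pulses of total length at most $1/4$. Together they add between 0 and 3 to any offset. The offsets are now $y_l-\psi+\lambda^{2k_l}\xi$, with a common $\psi\in[0,10]$ that does not depend on $\varepsilon$. Forty tail rounds, each adding $\psi/40$ to all offsets, complete the map. Finitely many constraints on $|\xi|$ were used, and they define $\bar\xi$. ∎

### A.2 Lemma 4: meetings

While $W$ is low, $d'=1-\sigma_W/w_W$, clipped at $d=0$. Hence $d$ grows by no more than the service given to other classes, and falls at rate at most $\tau/\varepsilon$.

Suppose that $W$ and all logic classes are low on $[u,t]$. By Lemma 1(a) applied to $F$, class $W$ receives at least $(1-w)\ell-L_M^F$ in any subinterval of length $\ell$. We have $(1-w)/w_W-1\ge200$ and $L_M^F/w_W\le0.01$. Integrating from the last zero of $d$, or from $u$ if there is none, gives
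$$d(t)\le0.01+\big(d(u)-200(t-u)\big)^+. \tag{5}$$

In a window that is not a meeting, the logic classes receive at most $E+\lambda/4+1/4<2.25$, and $F$ receives less than $0.01$. Thus $d\le2.27<\tau$, and $W$ does not fire.

At a meeting, let $R_i$ turn high at time $u$. By (5), $d(u)\le0.01$.

*Collision.* Register $R_0$ preempts $R_i$ before $u+2$ and stays high until at least $u+2.86$. The deficit reaches $\tau$ at a time in $[u+2.39,\,u+2.6]$. So $R_0$ is blocked for $\varepsilon$, and its high phase lasts $1+\delta$. Register $R_i$ is blocked for this whole phase. Lemma 2 gives the stated shifts.

*Near miss.* Register $R_i$ finishes undisturbed. During the gap, $d$ falls by at most $\tau/100$. When $R_0$ turns high, $d$ therefore lies in $[1.97,\,2.01]$. The watchdog fires between $0.39$ and $0.63$ later, and blocks $R_0$ for $\varepsilon$.

In both cases $d=0$ after the firing, and less than one unit of register service remains. There is no second firing.

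*Miss.* We have $d\le E+0.02<\tau$ until $R_0$ turns high. At that instant $d\le0.01$ by (5), so $W$ does not fire.

In every case, (5) gives the final assertion of the lemma. ∎

### A.3 Lemma 5: the reference run

Let $f_1<\dots<f_n$ be the ends of the pulses in the cycle $[0,P]$. They all come after the first meeting.

By Lemma 3, the pulse lengths stay bounded away from 0 as $\varepsilon\to0$, whereas $w_W\to0$. So $w_W\le w_k/2$ holds for small $\varepsilon$. The last pulse does not belong to the first round of a move, since one round cannot add 3 to an offset. Hence $t_1=f_n-P<0$ does not depend on $\varepsilon$.

**Clocks.** Set
$$L_M^{K_1}=w_{K_1}B,\qquad L_M^{K_j}=(1-w_{K_j})(f_j-f_{j-1})\ \ (j\ge2),\qquad t_0=f_1-P-\frac{w_{K_1}B}{1-w_{K_1}} .$$
The resume levels $L_M^{K_j}-(1-w_{K_j})\ell_j$ are positive when $B\ge P$.

Starting from zero credits at $t_0$, the clocks are served one after another, and $K_j$ turns low at $f_j-P$. It turns high again at $f_j-\ell_j>0$, and from then on produces its intended pulses.

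**Registers.** Let $o_i$ be the intended initial offset of $R_i$. It is the value (1) for its first meeting, in the initial state, plus $\xi_i$. We want $R_i$ to turn low for the first time at
$$g_i=100\,iG+o_i+e_{R_i}\qquad(i=0,1,2).$$
From $t_1$ the registers are then served one after another. They finish before $R_0$ turns high again and before the first pulse. During $[t_1,g_2]$, class $W$ gets no service while low, so it fires at the times $t_1+j(\tau+\varepsilon)$, $j=0,1,\dots$

Choose a rational $\tau\in[2.4,\,2.6]$ such that none of the three numbers $g_i-\xi_i-t_1$ is an integer multiple of $\tau$. This excludes only finitely many values. For small $\varepsilon$ and $\xi_0$, each $g_i$ is then preceded by a firing-free interval whose length is bounded below.

While it is being served, a register gains $(1-w)\tau$ of credit between two firings, and loses at most $w\varepsilon$ in each firing. Its credit at $g_i$ therefore exceeds all its earlier values. Define $L_M^{R_i}$ to be this credit, so that $R_i$ first turns low exactly at $g_i$. Each of the three start-up intervals has length at least 5. Hence $L_M^{R_i}\ge4$ and $L_R^{R_i}\ge2$.

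By (5), at most one further firing occurs just after $g_2$. It blocks no logic class, and the next window starts with $d\le0.01$. Lemmas 3 and 4 now apply by induction over the windows, which gives the behaviour of Section 4.3.

All start-up firings lie in $[-P,P]$, so by Lemma 1(a) they last at most $L_M^W+2Pw_W<P/2$. After start-up, a clock's credit never falls below its resume level, and a register's credit never falls below $2-2w$.

**Order of the choices.** We choose $\tau$, then $\varepsilon$, then $\xi_0$, and finally $B$. The smallness conditions are finitely many inequalities between rationals, so suitable values can be found by search. No maximum level other than $L_M^{K_1}$ depends on $B$, so $B$ can be taken as large as (i) requires. Finally,
$$P-t_0\le2P+\frac{w_{K_1}B}{1-w_{K_1}}\le B .\qquad ∎$$

## Appendix B: Proofs for arbitrary arrivals

### B.1 Lemma 7: forced start

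Write $k=K_1$, and let $T$ be the first time at which $k$ turns low. Let $t$ be the last time before $T$ with $c_k(t)=0$. By Lemma 1(b),
$$q_k(t)=V_k(t)\ge V_k(T)\ge w_kB .$$
Let $u$ be the last time before $t$ with $q_k(u)=0$. On $(u,t)$, class $k$ is high and backlogged, so $S_Z(u,t)+S_k(u,t)=t-u$. It follows that
$$w_kB\le q_k(t)\le w_k(t-u)-S_k(u,t)=w_kS_Z(u,t)-(1-w_k)S_k(u,t).$$
Since $Z$ sends at most $B$ in total, this forces $S_Z(u,t)=B$, $S_k(u,t)=0$ and $t-u=B$. Shift time so that $t=t_0$.

Before $u$, the total arrival rate is at most 1, so no queue forms. This gives the backlog bounds. Before $u$, the logic classes and $F$ are served at no more than their reserved rates, so their credits remain 0. They remain 0 while $Z$ is served. The credit of $W$ falls to 0 within time $\tau\le B$. ∎

### B.2 Lemma 8: a stall is permanent

Let $\mathcal A$ be the set of shaped classes whose high priority is at least that of $k$. Call a time *clear* if every class of $\mathcal A$ is low or empty. The time $t'$ is clear.

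Take $t\ge t'$ such that $k$ is high on $[t',t]$, and let $u$ be the supremum of the clear times in $[t',t]$. By continuity, $q_k(u)=0$, and each $i\in\mathcal A$ satisfies $q_i(u)=0$ or $c_i(u)\ge L_R^i$. For $W$ the second alternative always holds.

On $(u,t)$ the link is entirely used by high classes of $\mathcal A$. Each class $i$ receives at most $\Delta_i+w_i(t-u)$, by its arrival curve under the first alternative and by Lemma 1(a) under the second. The $\Delta_i$ add up to at most $153+5+1$. Hence $t-u\le160$, and so
$$q_k(t)\le160\,w_k .$$

Whenever $c_k=0$ we thus have $V_k\le160\,w_k$, and otherwise $V_k$ does not grow. Therefore
$$c_k(t)\le V_k(t)\le\max\big(c_k(t'),\,160\,w_k\big).$$
This bound does not depend on $t$. It is strictly below $L_M^k$, because $k$ is high at $t'$ and $L_M^k/w_k\ge\Delta_k/w_k\ge1/w-1>160$. So the credit never reaches $L_M^k$. ∎

### B.3 Lemma 9: a permanently high class protects $F$

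After $t'$, we have $h=1$ whenever $k$ is backlogged. By (3), such a period lasts at most $2B$. Hence $q_k\le2w_kB$ from $t'$ on.

Let $F$ be backlogged on $(u,t)$, with $u\ge t'$. Put $\tilde h=h-\sigma_k$, and let $J$ be the part of $(u,t)$ in which $k$ is backlogged.

On $J$ we have $h=1$, and $k$ receives at most $q_k(u)+w_k|J|$. Thus $(1-w_k)|J|\le q_k(u)+\int_J\tilde h$, and
$$\int_J(h-1+w)^+=w|J|\le\frac{w}{1-w_k}\Big(q_k(u)+\int_J\tilde h\Big).$$

Outside $J$ we have $\sigma_k\le w_k$ almost everywhere. For $1-w\le h\le1$,
$$h-1+w\le\frac{w\,(h-w_k)}{1-w_k},$$
as one checks at the two endpoints. Hence $(h-1+w)^+\le w\tilde h/(1-w_k)$ almost everywhere outside $J$.

By Lemma 1(a) and (2),
$$\int_u^t\tilde h\le1.2B+(\eta-w_k+w_W)(t-u).$$
Since $w_W\le w_k/2$ and $\eta\le1/2$, we have $\eta-w_k+w_W\le\eta(1-w_k)$. Adding the two parts gives
$$\int_u^t(h-1+w)^+\le w\eta(t-u)+1.3\,wB .$$
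Lemma 6(a) now yields $S_F(u,t)\ge r_F(t-u)-2wB$. To conclude, take for $u$ the last time in $[t',t]$ at which $F$ is empty, or $u=t'$ if there is none. ∎
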